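# SMOOTH COST FUNCTIONALS IN DISCRETE CONTACT SHAPE OPTIMIZATION. A SHARP LOWER BOUND FOR THE DEGREE

Claude

*Autonomous unpublished manuscript*

Abstract. — *A homogeneous plane elastic body, clamped on one side and resting on a rigid frictionless foundation, is discretized by linear elements on a vertically moving mesh with $N\ge4$ contact nodes. Its equilibrium energy is known to be a $C^1$ function of the shape, although the state is not. We study the cost functionals which have this property for every smooth body force. A polynomial one of degree less than $N$ must be a polynomial in the energy and the load, and this fails in degree $N$. A local analytic one must be a multiple of the energy, up to a term which is unaffected by the foundation. The least degree of a polynomial functional which gives a $C^2$ problem and is affected by the foundation lies between $2N-3$ and $2N$.*

Résumé. — *Pour un problème modèle discret à $N\ge4$ nœuds de contact, tout coût polynomial de degré inférieur à $N$ qui est de classe $C^1$ par rapport à la forme, pour tout chargement régulier, est un polynôme en l'énergie et le chargement. Cette borne est optimale.*

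## 1. INTRODUCTION

The subject of this paper is the choice of the cost functional in the optimal design of a contact surface. Haslinger and Neittaanmäki [10, Section 4] showed that the discrete equilibrium energy is continuously differentiable with respect to the design, whereas the state has only directional derivatives. They attributed this to the special form of the functional. A designer is usually more interested in stresses, which the energy controls only indirectly [1, 12]. We therefore ask whether another functional can replace the energy without loss of smoothness, and whether another functional can give more than $C^1$.

The problem is formulated in Section 2. We use the mesh of [10] with $N\ge4$ contact nodes, for a homogeneous body clamped on one side, and we require smoothness for every smooth body force. In Section 3 this requirement is reduced to algebraic conditions, and a nondegeneracy property of the stiffness matrix is proved. Section 4 contains the main results:

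- a polynomial functional of degree at most $N-1$ which gives a $C^1$ problem is a polynomial in the energy and the load vector;
- a polynomial functional of degree at most $2N-4$ which gives a $C^2$ problem keeps its value when the foundation is removed;
- a local analytic functional which gives a $C^1$ problem is a multiple of the energy plus a functional which keeps its value when the foundation is removed.

In Section 5 we construct a determinant of degree $N$ which shows that the first bound is exact. Its square shows that the second cannot be raised by more than three.

The differentiability of the energy is an instance of Danskin's theorem [5]; for the continuous problem see [11]. Directional derivatives of the state are studied in [14, 16]. Other functionals are treated by penalization [13], under additional conditions on the state [3], or by nonsmooth methods [8]. These works give sufficient conditions for differentiability, or do without it. We know of no earlier classification of the functionals which are differentiable for all loads.

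Our proofs regard the reduced cost as a spline on the complementary cones [4] of the state problem, and use the standard description of splines by their jumps [2]. For three constraints the cones form a fan over an octahedron, and the energy is an exceptional quadratic spline of the kind found by Morgan and Scott (see the account in [6]). The closest lower bound known to us is that of DiPasquale and Villamizar [7], based on an argument of Whiteley: on a generic complete simplicial fan in $\mathbb R^3$, a $C^r$ spline of degree at most $(3r+1)/2$ is a polynomial. Our fans are not generic, and our bounds grow with the dimension.

## 2. SETTING OF THE PROBLEM

Let $0<C_0<C_0'<\gamma$, $N\ge4$, $h=(b-a)/N$ and $a_i=a+ih$. The design $X=(x^0,\dots,x^N)$ ranges over an arbitrary nonempty open set $\mathcal O\subset(0,C_0)^{N+1}$. A volume constraint is discussed in Remark 4.1. Let $\alpha_X$ be the piecewise linear function with $\alpha_X(a_i)=x^i$, and put
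$$\Omega(X)=\{(x_1,x_2)\mid a<x_1<b,\ \alpha_X(x_1)<x_2<\gamma\}.$$
The body is clamped on the side $x_1=a$ and supported without friction by the half-plane $x_2\le0$. The top and the right side are free. The elasticity coefficients $C_{ijkl}$ are constant, symmetric and elliptic. Isotropy is not assumed.

The mesh is that of [10]. Fix $M\ge1$. Below the line $x_2=C_0'$ the nodes are
$$A_i^j=(a_i,\ C_0'-jH_i/M),\qquad H_i=C_0'-x^i,\qquad 0\le i\le N,\quad 0\le j\le M.$$
We call $i$ the column and $j$ the row of $A_i^j$. Each quadrilateral of this grid is cut by one of its diagonals, chosen independently of $X$. Above the line we use any fixed matching triangulation. Displacements are continuous and piecewise linear.

Let $Q\in\mathbb R^p$ be the vector of nodal displacements at the unclamped nodes. We number it so that the indices in $I=\{1,\dots,N\}$ correspond to the vertical displacements of the contact nodes $A_1^M,\dots,A_N^M$. Let $A=A(X)$ be the stiffness matrix, which is symmetric and positive definite. For a load vector $R\in\mathbb R^p$, the state is the unique solution $(Q,T)$ of
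$$
AQ-R=T,\qquad T_k=0\ \ (k\notin I),\qquad Q_i+x^i\ge0,\quad T_i\ge0,\quad (Q_i+x^i)T_i=0\ \ (i\in I). \tag{2.1}
$$
The $T_i$ are the contact forces.

A *cost functional* is a function $J(X,Q,T)$ on $\mathcal O\times\mathbb R^p\times\mathbb R^N$. Dependence on the load vector is included, since $R=AQ-T$. The words polynomial, degree and analytic refer to the variables $(Q,T)$; analytic means real analytic on the whole space. We write $\hat J(X,R)$ for the value of $J$ at the solution of (2.1). The potential energy is the quadratic functional
$$E=\tfrac12Q\cdot AQ-R\cdot Q=T\cdot Q-\tfrac12Q\cdot AQ .$$
A body force $\mathbf F\in C^\infty([a,b]\times[0,\gamma])^2$ produces a load vector $\mathcal F(X)$, which is a smooth function of $X$.

DEFINITION 2.1: *Let $r=1$ or $2$. A cost functional $J$ is called*

- *$r$-smooth, if it is of class $C^r$ and $X\mapsto\hat J(X,\mathcal F(X))$ belongs to $C^r(\mathcal O)$ for every such $\mathbf F$;*
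- *blind, if $\hat J(X,R)=J(X,A^{-1}R,0)$ for all $X$ and $R$;*
- *local, if for each variable $y$ among the $Q_k,T_i$ there is $j\in I$ such that $y\notin\{Q_j,T_j\}$ and $\partial J/\partial y$ depends neither on $Q_j$ nor on $T_j$.*

A blind functional has the same value with and without the foundation. Locality is a weak requirement. At most three contact nodes share a triangle with a given node, so any sum of terms, each involving the displacements and contact forces at the vertices of one triangle, is local. This covers integrals of functions of the displacement, the strain and the stress.

By [10], every polynomial in $R$ and $E$ is 1-smooth. Our question is what other 1-smooth functionals exist.

## 3. ALGEBRAIC FORM OF THE SMOOTHNESS CONDITION

Let $\xi_i=x^i$ for $i\in I$ and $\xi_k=0$ otherwise. With $U=Q+\xi$ and $f=R+A\xi$, problem (2.1) becomes
$$
AU-f=T,\qquad T_k=0\ \ (k\notin I),\qquad U_i\ge0,\quad T_i\ge0,\quad U_iT_i=0\ \ (i\in I). \tag{3.1}
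$$
At the solution,
$$
E=-\tfrac12f\cdot U+R\cdot\xi+\tfrac12\xi\cdot A\xi . \tag{3.2}
$$

The following notation applies to any pair $(A,I)$, where $A$ is symmetric positive definite and $I$ is an ordered set of $n$ of its indices.

Let $G\subset I$ and $\bar G=G\cup I^c$. The indices in $I\setminus G$ are called *closed*. Let $U^G(f),T^G(f)$ be the solution of the linear system
$$AU-f=T,\qquad U=0\ \text{ on } I\setminus G,\qquad T=0\ \text{ on }\bar G,$$
and put $W_G(f)=-\frac12f\cdot U^G(f)$. The numbers $T^G_j$ ($j$ closed) and $U^G_k$ ($k\in\bar G$) are the coordinates of $f$ in the basis
$$\mathcal B_G=\{-e_j\mid j\in I\setminus G\}\cup\{Ae_k\mid k\in\bar G\}.$$
The pair $(U^G,T^G)$ solves (3.1) on the cone where the coordinates with index in $I$ are nonnegative. These cones have nonempty interior and cover $\mathbb R^p$.

We write $\partial_j$ and $D_j$ for differentiation with respect to $f$ in the directions $e_j$ and $Ae_j$. Since $\nabla W_G=-U^G$,
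$$
\partial_jW_G=0\quad(j\in I\setminus G),\qquad D_jW_G=-f_j\quad(j\in G). \tag{3.3}
$$

Let $S^G=(s^G_{ij})_{i,j\in I\setminus G}$ be the Schur complement of the block $A_{\bar G\bar G}$ in $A$. We omit the superscript when $G=\emptyset$. For $i$ closed, define $\delta=\delta^{G,i}$ by the conditions $\delta_i=1$, $\delta=0$ at the other closed indices, and $A\delta=0$ on $\bar G$. Then $(A\delta)_j=s^G_{ij}$ for closed $j$. Put
$$\ell_{G,i}(f)=T^G_i(f)=-\delta^{G,i}\cdot f .$$
Writing $\ell=\ell_{G,i}$, one checks from the definitions that
$$
U^{G\cup i}=U^G-\frac{\ell}{s^G_{ii}}\,\delta,\qquad T^{G\cup i}=T^G-\frac{\ell}{s^G_{ii}}\,A\delta,\qquad W_{G\cup i}=W_G-\frac{\ell^2}{2s^G_{ii}} . \tag{3.4}
$$
The kernel of $\ell_{G,i}$ is spanned by $\mathcal B_G\setminus\{-e_i\}$, and it contains neither $e_i$ nor $Ae_i$. The *wall* $(G,i)$ is the relatively open part of this kernel on which all coordinates with index in $I\setminus\{i\}$ are positive.

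For a family $\varphi=(\varphi_G)_{G\subset I}$ of functions of $f$, the *jumps* are
$$[\varphi]_{G,i}=\varphi_{G\cup i}-\varphi_G .$$
A family of analytic functions is an *$r$-spline* if each $[\varphi]_{G,i}$ vanishes on $\ker\ell_{G,i}$ together with its derivatives up to order $r$. For polynomials this means that $\ell_{G,i}^{r+1}$ divides the jump. The family is *trivial* if all its members coincide.

To a cost functional we attach the family
$$
\varphi_G(X,f)=J\big(X,\ U^G(f)-\xi,\ T^G(f)\big). \tag{3.5}
$$
If this family is trivial for every $X$, then $J$ is blind, as one sees by taking $G=I$.

LEMMA 3.1: *(a) Let $J$ be $r$-smooth and $X\in\mathcal O$. Then each jump of (3.5) vanishes on its wall together with its derivatives up to order $r$. If $J$ is also analytic, (3.5) is an $r$-spline.*

*(b) If $J\in C^\infty$ and each $[\varphi]_{G,i}$ is the product of $\ell_{G,i}^{r+1}$ and a smooth function of $(X,f)$, then $J$ is $r$-smooth.*

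*Proof:* (a) Fix $X_0\in\mathcal O$ and a point $f_0$ of the wall $(G,i)$. Choose $V\in\mathbb R^{N+1}$ with $V_i\neq0$ and put $X_t=X_0+tV$. For a body force $\mathbf F$ let
$$f_t=\mathcal F(X_t)+A(X_t)\xi(X_t),\qquad \ell(t)=-\delta^{G,i}(X_t)\cdot f_t .$$
We claim that $\mathbf F$ can be chosen so that $f_t$ takes the prescribed value $f_0$ at $t=0$ and $\ell'(0)\ne0$.

The first condition can be met because the finite element basis is linearly independent. Let $\mathbf w_t$ be the finite element field on $\Omega(X_t)$ with nodal vector $\delta^{G,i}(X_0)$. For another body force $\tilde{\mathbf F}$,
$$\frac{d}{dt}\Big|_{t=0}\int_{\Omega(X_t)}\tilde{\mathbf F}\cdot\mathbf w_t\,dx=\int_{\Omega(X_0)}\tilde{\mathbf F}\cdot\dot{\mathbf w}\,dx-\int_a^b(\tilde{\mathbf F}\cdot\mathbf w_0)(x_1,\alpha_{X_0}(x_1))\,\alpha_V(x_1)\,dx_1,$$
where $\dot{\mathbf w}$ is bounded. The last term is given by a singular measure. This measure is nonzero, because $V_i\ne0$ and the vertical component of $\mathbf w_0$ equals 1 at $A_i^M$. The functionals $\tilde{\mathbf F}\mapsto\tilde{\mathcal F}_k(X_0)$ have bounded densities, so the displayed functional is not a linear combination of them. Hence it is nonzero on some $\tilde{\mathbf F}$ with $\tilde{\mathcal F}(X_0)=0$. Adding this $\tilde{\mathbf F}$ to $\mathbf F$ changes $\ell'(0)$ and preserves $f_0$. The claim follows.

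Near $(X_0,f_0)$, the solution of (3.1) is given by $G$ where $\ell_{G,i}\ge0$ and by $G\cup i$ where $\ell_{G,i}\le0$. The reduced cost minus $\varphi_G(X_t,f_t)$ is a $C^r$ function of $t$ which vanishes on one side of $0$. It is therefore $o(|t|^r)$. On the other side it equals $[\varphi]_{G,i}(X_t,f_t)$.

Use $\ell=\ell_{G,i}$ as one of the local coordinates in the space of $(X,f)$. By (3.4) the jump vanishes for $\ell=0$. Since $\ell'(0)\ne0$, the estimate just obtained shows that its first derivative in $\ell$ vanishes at $(X_0,f_0)$. The same holds at every nearby point with $\ell=0$. If $r=2$, Taylor's formula and the same estimate then show that the second derivative in $\ell$ vanishes too. For analytic $J$ these identities extend from the wall to the whole hyperplane.

(b) The sets $G$ which give the solution at a point $(X,f)$ are those with $\{i\in I\mid U_i>0\}\subset G\subset\{i\in I\mid T_i=0\}$. Only these sets occur nearby. Any two of them are joined by a chain of steps $G\leftrightarrow G\cup i$ with $\ell_{G,i}=0$ at the point. So the corresponding $\varphi_G$ have the same derivatives up to order $r$ there, and $\hat J$ is of class $C^r$ in $(X,R)$. ■

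We call $(A,I)$ *nondegenerate* if for every $G\subset I$

(N1) $\ s^G_{ij}\ne0$ for all closed $i\neq j$;

(N2) $\ s^G_{ij}s^G_{kl}\ne s^G_{ik}s^G_{jl}$ for all closed $i<j<k<l$.

Let $j\in I\setminus\{i\}$. If $j$ is closed, then $\ell_{G,i}(Ae_j)=-s^G_{ij}$. If $j\in G$, then $\ell_{G,i}(e_j)=s^{G\setminus j}_{ij}/s^{G\setminus j}_{jj}$ by (3.4). Thus (N1) implies
$$
\ell_{G,i}(e_j)\ne0\quad\text{or}\quad\ell_{G,i}(Ae_j)\neq0\qquad\text{for every } j\in I. \tag{3.6}
$$

Some condition of this kind is necessary: if $S$ were diagonal, $\sum T_i^2$ would be 1-smooth. The next lemma is the only place where the equations of elasticity are used.

LEMMA 3.2: *The pair $(A(X),I)$ is nondegenerate for all $X$ outside the zero set of a nonzero polynomial.*

*Proof:* The matrix $A$ is defined and positive definite for all $H\in(0,\infty)^{N+1}$, and its entries are rational in $H$. Conditions (N1) and (N2) ask that finitely many rational functions be nonzero. It suffices to show that none of them vanishes identically. For this purpose we may use heights $H$ which do not correspond to points of $\mathcal O$.

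*Step 1: reduction to a scalar form.* A triangle $K$ between the columns $\nu-1$ and $\nu$ has one side $A_{\nu-1}^jA_\nu^j$, and one vertical side in a column $c\in\{\nu-1,\nu\}$. Its area is $hH_c/(2M)$. For an affine function $w$, let $d_Kw$ be its value at the lower end of the vertical side minus its value at the upper end. Then
$$
h\frac{\partial w}{\partial x_1}=w_\nu^j-w_{\nu-1}^j-j\,\frac{H_\nu-H_{\nu-1}}{H_c}\,d_Kw,\qquad \frac{\partial w}{\partial x_2}=-\frac M{H_c}\,d_Kw .
$$
Put $H=t\eta$ and let $t\to\infty$. Elimination of the nodes above the line $x_2=C_0'$ contributes a matrix independent of $t$. Hence the remaining stiffness form, divided by $t$, tends to
$$\lambda_1B_\eta(u_1+\rho u_2)+\lambda_2B_\eta(u_2),\qquad B_\eta(w)=\sum_K\eta_c\Big(w_\nu^j-w_{\nu-1}^j-j\,\frac{\eta_\nu-\eta_{\nu-1}}{\eta_c}\,d_Kw\Big)^2 .$$
Here $\lambda_1,\lambda_2>0$ and $\rho$ are obtained by completing the square in the positive definite matrix $(C_{i1k1})_{i,k}$.

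All functions vanish on column $0$. For $\eta\equiv1$,
$$B_\eta(w)=\sum_{j=0}^M\omega_j\sum_{\nu=1}^N(w^j_\nu-w^j_{\nu-1})^2,\qquad\omega_j\in\{1,2\},$$
so $B_\eta$ is positive definite for $\eta$ near $1$. Elimination of $u_1$ removes the first term of the limit form. Thus $t^{-1}S^G$ tends to $\lambda_2$ times the corresponding Schur complement of $B_\eta$. It is enough to treat $B_\eta$, and in the rest of the proof $s_{ij}^G$ refers to this form.

*Step 2: expansion.* Let $\eta_0=1$ and $\eta_\nu-\eta_{\nu-1}=\varepsilon\theta_\nu$. Denote the values in row $M$ by $\beta$ and those in row $M-1$ by $y$, and write $\nabla_\nu\beta=\beta_\nu-\beta_{\nu-1}$.

Only the two lowest triangles of each strip involve $\beta$. Let $c(\nu)$ be the column of the vertical side of the triangle which has a side in row $M$, and let $c'(\nu)$ be the other column of the strip. The terms of $B_\eta$ which couple $\beta$ with the other rows are $2\varepsilon\langle Z\beta,y\rangle+O(\varepsilon^2)$, where
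$$\langle Z\beta,y\rangle=\sum_{\nu=1}^N\theta_\nu\big(M\,y_{c(\nu)}\nabla_\nu\beta-(M-1)\,\beta_{c'(\nu)}\nabla_\nu y\big).$$
The inverse of the matrix of $\sum_\nu(\nabla_\nu y)^2$, with $y_0=0$, is $\Gamma=(\min(k,l))_{k,l=1}^N$. Elimination of the rows $0,\dots,M-1$ therefore gives the matrix
$$B^0(\varepsilon)-\varepsilon^2\omega^{-1}Z^{\mathsf T}\Gamma Z+O(\varepsilon^3),\qquad\omega=\omega_{M-1}.$$
Here $B^0(\varepsilon)$, the block of $B_\eta$ belonging to row $M$, is tridiagonal, and $B^0(0)$ is the matrix of $\sum_\nu(\nabla_\nu\beta)^2$.

Fix $G$. For $i$ closed, let $\beta^i$ be the vector $\delta^{G,i}$ of the matrix $B^0(0)$. It equals $1$ at $i$, and $0$ at the index $0$ and at the other closed indices. It is affine between these indices and constant after the last one. In particular, $\beta^i\ge0$ and $\nabla_i\beta^i>0$. If some closed index exceeds $i$, then also $\nabla_{i+1}\beta^i<0$.

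Let $i<j$ be closed. If no closed index lies between them, then
$$
s^G_{ij}=-\frac1{j-i}+O(\varepsilon). \tag{3.7}
$$
Suppose instead that a closed index $k$ separates them. The $(i,j)$ entry of the Schur complement of the tridiagonal matrix $B^0(\varepsilon)$ is then exactly zero. The derivative of this entry in the direction of a symmetric matrix $B'$ is $\delta^{G,i}\cdot B'\delta^{G,j}$. Moreover, $Z\beta^i$ is supported on indices $\le k$ and $Z\beta^j$ on indices $\ge k$, and on such pairs $\Gamma$ equals its first index. Hence
$$
s^G_{ij}=-\varepsilon^2\omega^{-1}m_i\,q_j+O(\varepsilon^3), \tag{3.8}
$$
with the linear forms in $\theta$
$$m_i=\sum_\nu\theta_\nu\big(Mc(\nu)\nabla_\nu\beta^i-(M-1)\beta^i_{c'(\nu)}\big),\qquad q_j=M\sum_\nu\theta_\nu\nabla_\nu\beta^j .$$
The coefficient of $\theta_j$ in $q_j$ is positive, and that of $\theta_{i+1}$ in $m_i$ is negative. So none of the functions in (N1) vanishes identically.

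*Step 3: condition* (N2). Let $i<j<k<l$ be closed. By (3.8), $s^G_{ik}s^G_{jl}=O(\varepsilon^4)$. If (3.7) applies to $(i,j)$ or to $(k,l)$, then $s^G_{ij}s^G_{kl}$ has a nonzero term of order at most $2$ in $\varepsilon$, and we are done. Otherwise
$$s^G_{ij}s^G_{kl}-s^G_{ik}s^G_{jl}=\varepsilon^4\omega^{-2}m_iq_l\,(q_jm_k-q_km_j)+O(\varepsilon^5).$$

Suppose that $q_jm_k\equiv q_km_j$. The nonzero forms $q_j$ and $q_k$ are not proportional, since only the first contains $\theta_j$. By unique factorization, $m_j=\kappa q_j$ and $m_k=\kappa q_k$ with the same constant $\kappa$. Compare coefficients in the first identity. Those of $\theta_j$ give $\kappa\le c(j)\le j$, and those of $\theta_{j+1}$ give $\kappa\ge c(j+1)\ge j$. Thus $\kappa=j$. The second identity gives $\kappa=k$ in the same way, a contradiction. ■

## 4. LOWER BOUNDS

We begin with three observations on polynomial splines. The first is a familiar reduction, cf. [15]. For polynomials $\Phi(f,z)$ we give each $f_k$ the *weight* $1$ and $z$ the weight $2$.

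(i) Let $f'=f_{I^c}$ and $\hat f=f_I-A_{II^c}A_{I^cI^c}^{-1}f'$. The forms $\ell_{G,i}$ are those of the pair $(S,I)$, evaluated at $\hat f$. The same is true of $W_G$, up to a quadratic form in $f'$ which is independent of $G$. If we expand a spline in monomials of $f'$, the coefficients are splines for $(S,I)$. Homogeneous components of splines are again splines. In Lemmas 4.1 and 4.2 we may therefore assume that $A=S$, that $I=\{1,\dots,n\}$, and that the spline is homogeneous.

(ii) Let $A=S$, let $\varphi$ be an $r$-spline, and let $j\in I$, $t\ge1$. Then $(D_j^t\varphi_G)_{G\ni j}$ is an $r$-spline for $(S,I\setminus\{j\})$. The coefficients of the powers of $f_j$ in $(\partial_j^t\varphi_G)_{G\not\ni j}$ are $r$-splines for the matrix $S$ with row and column $j$ deleted. Indeed, in both cases we differentiate along all the hyperplanes concerned. Both new pairs have $n-1$ constraints, have the same forms $W_G$ as the corresponding sets of the old pair, and inherit nondegeneracy.

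(iii) The quadratic forms $W_G$ are distinct, since the kernel of $W_G$ is $\{f_{\bar G}=0\}$. Hence, if $\Phi(f,W_G(f))\equiv0$ for more than $\deg_z\Phi$ sets $G$, then $\Phi=0$.

LEMMA 4.1: *Let $(A,I)$ be nondegenerate, and let $\varphi$ be a polynomial 1-spline of degree $d\le n-1$. Then $\varphi_G=\Phi(f,W_G)$ for all $G$, with one polynomial $\Phi$ of weight at most $d$.*

*Proof:* We use induction on $d$. Splines of degree at most $1$ are trivial. Let $d\ge2$, and make the reduction (i). Put
$$Y_j=\sum_ks_{jk}\partial_k-f_j\,\partial_z .$$
By (3.3), for any polynomial $\Phi$,
$$\partial_j\big(\Phi(f,W_G)\big)=(\partial_j\Phi)(f,W_G)\quad(j\notin G),\qquad D_j\big(\Phi(f,W_G)\big)=(Y_j\Phi)(f,W_G)\quad(j\in G).$$
By (ii) and the induction hypothesis, there are polynomials $P_j,\Psi_j$, homogeneous of weight $d-1$, such that
$$\partial_j\varphi_G=P_j(f,W_G)\quad(j\notin G),\qquad D_j\varphi_G=\Psi_j(f,W_G)\quad(j\in G).$$

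Let $i\ne j$. If we prescribe whether $i$ and $j$ belong to $G$, there remain $2^{n-2}>(d-2)/2$ sets $G$. By (iii), equality of mixed derivatives therefore gives identities between polynomials in $(f,z)$.

First, $\partial_iP_j=\partial_jP_i$. So $P_j=\partial_j\Phi$ for some $\Phi$ of weight $d$. Subtracting $\Phi(f,W_G)$ from $\varphi_G$, we may assume that all $P_j$ vanish. The other mixed derivatives now give
$$\partial_i\Psi_j=0,\qquad Y_i\Psi_j=Y_j\Psi_i\qquad(i\ne j).$$
By the first equation, $\Psi_j=\sum_k\zeta_{j,k}(z)f_j^k$. The second then reads
$$s_{ij}\sum_kk\,\zeta_{j,k}f_j^{k-1}-f_i\sum_k\zeta_{j,k}'f_j^k=s_{ij}\sum_kk\,\zeta_{i,k}f_i^{k-1}-f_j\sum_k\zeta_{i,k}'f_i^k .$$
We compare the coefficients of $1$, of $f_j^m$ with $m\ge2$, of $f_if_j^2$, and of $f_j$. Using $s_{ij}\ne0$, we obtain
$$
\zeta_{j,1}=\zeta_{i,1},\qquad\zeta_{j,k}=0\ \ (k\ge3),\qquad\zeta_{j,2}'=0,\qquad\zeta_{i,0}'=-2s_{ij}\zeta_{j,2}. \tag{4.1}
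$$

We claim that $\zeta_{j,0}=\zeta_{j,2}=0$ for all $j$. For $d=2$ this follows from the weight. For $d\ge3$ we have $n\ge4$, and the last equation in (4.1), with $i=1$ and $i=4$, gives
$$s_{12}\zeta_{2,2}=s_{13}\zeta_{3,2},\qquad s_{24}\zeta_{2,2}=s_{34}\zeta_{3,2}.$$
By (N2), $\zeta_{2,2}=\zeta_{3,2}=0$. Then (4.1) gives $\zeta_{i,0}'=0$ for all $i$, and hence $\zeta_{j,2}=0$ for all $j$. The constants $\zeta_{i,0}$ vanish by homogeneity. This proves the claim.

Thus $\Psi_j=f_j\zeta(z)$, with $\zeta$ independent of $j$. Let $\Phi(z)=-\int_0^z\zeta$. Then $\partial_j\Phi=0$ and $Y_j\Phi=\Psi_j$. So $\varphi_G-\Phi(W_G)$ is constant along every vector of the basis $\mathcal B_G$. It vanishes at $f=0$, and hence everywhere. ■

LEMMA 4.2: *Let $(A,I)$ be nondegenerate. Every polynomial 2-spline of degree less than $\mu_n=\max(n+2,\,2n-3)$ is trivial.*

*Proof:* A nonzero jump has degree at least $3$, which settles the case $n=1$. We use induction on $n$. Let $n\ge2$, make the reduction (i), and let the degree $d$ satisfy $3\le d<\mu_n$.

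If $d\le\mu_{n-1}$, put $t=1$. Otherwise $n\ge6$ and $d=\mu_{n-1}+1=2n-4$, and we put $t=2$. In both cases $d-t<\mu_{n-1}$. Subtract $\varphi_\emptyset$ from every $\varphi_G$. By (ii) and the induction hypothesis, there are polynomials $\Psi_j(f)$ such that
$$
\partial_j^t\varphi_G=0\quad(j\notin G),\qquad D_j^t\varphi_G=\Psi_j\quad(j\in G). \tag{4.2}
$$
Taking $G=\{j\}$ and $G=\{j,k\}$, we find
$$
\partial_k^t\Psi_j=0,\qquad D_k^t\Psi_j=D_j^t\Psi_k\qquad(k\ne j). \tag{4.3}
$$
So the polynomial $K_j=\partial_j^t\Psi_j$, which is homogeneous of degree $d-2t$, satisfies
$$
\partial_k^tK_j=D_k^tK_j=0\qquad(k\neq j). \tag{4.4}
$$

*The case $t=1$.* By (N1), the vectors $e_k$ and $Se_k$ with $k\ne j$ span $\mathbb R^n$. Since $d-2>0$, (4.4) gives $K_j=0$. Then (4.3) gives $\Psi_j=0$, and (4.2) gives $\varphi_G=0$.

*The case $t=2$.* We first show again that $K_j=0$. Choose $\{k,l\}=\{1,n\}$ if $1<j<n$, $\{k,l\}=\{2,3\}$ if $j=1$, and $\{k,l\}=\{n-2,n-1\}$ if $j=n$. Consider the relation
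$$s_{jl}\,Se_k-s_{jk}\,Se_l=\sum_{m\ne j}(s_{jl}s_{mk}-s_{jk}s_{ml})\,e_m .$$
All its coefficients are nonzero. For $m=k$ and $m=l$ they equal $s_{kk}s^{\{k\}}_{jl}$ and $-s_{ll}s^{\{l\}}_{jk}$, and (N1) applies. For any other $m$, the indices $k,l$ are the two outer or the two inner ones among $j,k,l,m$, and (N2) applies.

The $n+1$ vectors in this relation span $\mathbb R^n$. After rescaling, $n$ of them form a basis and the remaining one is their sum. Let $y_1,\dots,y_n$ be the coordinates in this basis. By (4.4), $K_j$ is a combination of squarefree monomials in $y$ of degree $q=2n-8$, and it is annihilated by $(\sum_m\partial/\partial y_m)^2$.

If $q>n$ there are no such monomials. Otherwise, the matrix of this operator on squarefree monomials is twice the inclusion matrix of the $(q-2)$-subsets and the $q$-subsets of an $n$-set. By Gottlieb's theorem [9], that matrix has rank $\min\{\binom n{q-2},\binom nq\}$. Since $n\ge6$, we have $q+(q-2)\ge n$, and the minimum is $\binom nq$. The operator is thus injective, and $K_j=0$.

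Now $\partial_k^2\Psi_j=0$ for all $k$, while $\Psi_j$ is homogeneous of degree $2n-6\ge n$. Hence $\Psi_j=c_jf_1\cdots f_n$, with $c_j=0$ if $n>6$. The second equation in (4.3) gives
$$c_j\,s_{kl}s_{km}=c_k\,s_{jl}s_{jm}\qquad(j\ne k,\ l\ne m).$$
If $c_j\ne0$, the nonzero ratios $s_{kl}/s_{jl}$, $1\le l\le n$, have equal pairwise products, so they are all equal. Two rows of $S$ would then be proportional, which is impossible.

Therefore all $\Psi_j$ vanish. By (4.2), $\varphi_G$ has degree at most one in each coordinate of the basis $\mathcal B_G$. As $d>n$, it is zero. ■

We can now prove the main results. The assumptions of Section 2 are in force, and $\mathcal O'$ denotes the set of $X\in\mathcal O$ for which $(A(X),I)$ is nondegenerate. It is dense in $\mathcal O$ by Lemma 3.2.

THEOREM 4.1: *Let $J$ be a 1-smooth polynomial cost functional of degree at most $N-1$. Then for every $X\in\mathcal O$ there is a polynomial $\Phi_X$ such that*
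$$\hat J(X,R)=\Phi_X\big(R,\hat E(X,R)\big)\qquad\forall R\in\mathbb R^p .$$

*Proof:* Consider the linear map $\Phi\mapsto(\Phi(f,W_G))_G$ on polynomials of weight at most $N-1$. For $X\in\mathcal O'$, the family (3.5) lies in its range, by Lemmas 3.1 and 4.1. The map depends continuously on $X$, and by (iii) it is injective for every $X$. Its range therefore varies continuously, and (3.5) lies in it for every $X\in\mathcal O$. It remains to use (3.2) and $f=R+A\xi$. ■

THEOREM 4.2: *Every 2-smooth polynomial cost functional of degree at most $2N-4$ is blind.*

*Proof:* By Lemmas 3.1 and 4.2, the jumps of (3.5) vanish for $X\in\mathcal O'$. By continuity they vanish for all $X\in\mathcal O$. ■

For local functionals no restriction on the degree is needed.

THEOREM 4.3: *Let $J$ be a local, analytic, 1-smooth cost functional. Then there is a function $c(X)$ such that $J-c(X)E$ is blind.*

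*Proof:* Fix $X\in\mathcal O'$. By Lemma 3.1, the family (3.5) is a 1-spline.

Let $y$ be one of the variables $Q_k$ or $T_k$, and let $v=Ae_k$ or $v=-e_k$ accordingly. Let $\mathcal G$ consist of the sets $G$ with $k\in\bar G$ in the first case, and with $k\notin G$ in the second. For $G\in\mathcal G$, the derivative of $\varphi_G$ along $v$ is
$$\psi_G=\frac{\partial J}{\partial y}(X,U^G-\xi,T^G).$$
If $G,G\cup i\in\mathcal G$, then $v\in\ker\ell_{G,i}$. So $[\psi]_{G,i}$ vanishes on this hyperplane together with its gradient.

Let $j\ne k$ be the index which locality provides for $y$, and let $G\in\mathcal G$ with $j\notin G$. Then $\partial_j\psi_G=0$ and $D_j\psi_{G\cup j}=0$. Consequently $D_j\psi_G$ vanishes on $\ker\ell_{G,j}$. It is constant along the transversal direction $e_j$, so it vanishes everywhere. The jump $[\psi]_{G,j}$ is then constant along the transversal direction $Ae_j$, and so it also vanishes everywhere.

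Thus every $\psi_G$, $G\in\mathcal G$, is constant along both $e_j$ and $Ae_j$. By (3.6), one of these directions is transversal to any given hyperplane $\ker\ell_{G,i}$. Hence all jumps of $\psi$ within $\mathcal G$ vanish identically.

We apply this to all $y$. It shows that $[\varphi]_{G,i}$ is constant along every vector of $\mathcal B_G\setminus\{-e_i\}$, so it is a function of $\ell_{G,i}$ alone.

Let $\varphi^{(d)}$ be the family of homogeneous Taylor terms of degree $d$ at $f=0$. It is a polynomial 1-spline whose jumps are constant multiples of $\ell_{G,i}^d$. For closed $i\neq j$,
$$[\varphi^{(d)}]_{G,i}+[\varphi^{(d)}]_{G\cup i,j}=[\varphi^{(d)}]_{G,j}+[\varphi^{(d)}]_{G\cup j,i}.$$
By (3.4), the four linear forms involved are
$$\ell_{G,i},\qquad \ell_{G,j}-\frac{s^G_{ij}}{s^G_{ii}}\ell_{G,i},\qquad \ell_{G,j},\qquad \ell_{G,i}-\frac{s^G_{ij}}{s^G_{jj}}\ell_{G,j}.$$
No two of them are proportional, since $0<(s^G_{ij})^2<s^G_{ii}s^G_{jj}$. For $d\ge3$ their $d$-th powers are linearly independent, by Vandermonde's determinant. Every jump occurs in such a relation, so $\varphi^{(d)}$ is trivial for $d\ge3$. It is also trivial for $d\le1$. By Lemma 4.1, $\varphi^{(2)}_G-cW_G$ is independent of $G$ for some constant $c$.

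By analyticity, $[\varphi]_{G,i}=c\,[W]_{G,i}$ for all $G$ and $i$. Here $c=[\varphi]_{\emptyset,1}(e_1)/[W]_{\emptyset,1}(e_1)$, which is a continuous function on $\mathcal O$. The identities therefore extend to all $X\in\mathcal O$, and (3.2) completes the proof. ■

*Remark 4.1:* The set $\mathcal O$ may be taken inside the slope constraints of [10]. A volume constraint $\operatorname{meas}\Omega(X)=C_2$ can be added for all but finitely many values of $C_2$, with $\mathcal O$ relatively open in this hyperplane. Indeed, in Lemma 3.1 we can take $V$ tangent to the hyperplane, and a nonzero polynomial vanishes identically on only finitely many parallel hyperplanes. For an isotropic material we may also impose the symmetry condition $u_1=0$ on the side $x_1=b$, since then $\rho=0$ in the proof of Lemma 3.2.

## 5. EXAMPLES

*Example 5.1 (Theorem 4.1 is sharp):* Let $g_i=Q_i+x^i$ be the gaps after deformation, and put
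$$\Delta(X,Q,T)=\det\big(\operatorname{diag}(T_1,\dots,T_N)-S(X)\operatorname{diag}(g_1,\dots,g_N)\big).$$
This functional has degree $N$. We show that *it is 1-smooth, and that for no $X\in\mathcal O'$ is $\hat\Delta$ a polynomial in $R$ and $\hat E$.*

The family (3.5) is
$$\Delta_G=c_G\prod_{j\in G}U^G_j\prod_{j\in I\setminus G}T^G_j,\qquad c_G=(-1)^{|G|}\det S_{GG}.$$
Let $i$ be closed and $\ell=\ell_{G,i}$. We have $c_{G\cup i}=-s^G_{ii}c_G$ and $U_i^{G\cup i}=-\ell/s^G_{ii}$. Hence
$$
\Delta_G=c_G\,\ell\,\pi,\qquad\Delta_{G\cup i}=c_G\,\ell\,\pi', \tag{5.1}
$$
where $\pi$ and $\pi'$ are the products of the factors with index $j\ne i$. By (3.4), $\pi'-\pi$ is divisible by $\ell$. So the jump is divisible by $\ell^2$, and Lemma 3.1(b) shows that $\Delta$ is 1-smooth.

Let $X\in\mathcal O'$, and suppose that $\hat\Delta$ is a polynomial in $R$ and $\hat E$. The cones have nonempty interior, so $\Delta_G\equiv\Phi(f,W_G)$ for all $G$, with one polynomial $\Phi$. We may take $\Phi$ homogeneous of weight $N$.

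Set $f_{I^c}=0$ and consider only $G\subset\{1,2,3\}$. Apply $\partial_4\cdots\partial_N$, and then set $f_4=\dots=f_N=0$. On the left we obtain, up to sign, the family $\Delta'_G$ built in the same way from the leading $3\times3$ block of $S$. By (3.3),
$$\Delta_G'=p_0+p_1W_G,$$
where $p_0$ is a cubic and $p_1$ a linear form in $f_1,f_2,f_3$. Now $\Delta'_\emptyset=-f_1f_2f_3$, $W_\emptyset=0$, and
$$\Delta'_{\{1\}}=-f_1\Big(f_2-\frac{s_{12}}{s_{11}}f_1\Big)\Big(f_3-\frac{s_{13}}{s_{11}}f_1\Big),\qquad W_{\{1\}}=-\frac{f_1^2}{2s_{11}} .$$
These formulae and their analogues for $G=\{2\}$ give
$$\tfrac12p_1=\frac{s_{12}s_{13}}{s_{11}}f_1-s_{13}f_2-s_{12}f_3=-s_{23}f_1+\frac{s_{12}s_{23}}{s_{22}}f_2-s_{12}f_3 .$$
Thus $s_{12}s_{13}=-s_{11}s_{23}$ and $s_{12}s_{23}=-s_{22}s_{13}$. Multiplying these equations and using (N1), we get $s_{12}^2=s_{11}s_{22}$. This contradicts positive definiteness.

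*Example 5.2 (a twice differentiable problem):* By (5.1), the jump
$$\Delta_{G\cup i}^2-\Delta_G^2=c_G^2\,\ell^2(\pi'-\pi)(\pi'+\pi)$$
is divisible by $\ell^3$. So $\Delta^2$, which has degree $2N$, is 2-smooth.

It is not blind. Indeed, blindness would make all the polynomials $\Delta_G^2$ equal. But for $X\in\mathcal O'$ the factor $T_2^{\{1\}}=T_2^\emptyset-(s_{12}/s_{11})T_1^\emptyset$ of $\Delta_{\{1\}}$ does not divide $\Delta_\emptyset=\prod_jT_j^\emptyset$.

The least degree of a 2-smooth polynomial functional which is not blind therefore lies between $2N-3$ and $2N$. We have not determined its exact value.

*Example 5.3 (functionals of the contact forces):* Let $J=\sum_i\psi_i(X,T_i)$, where the $\psi_i$ are merely of class $C^1$. This includes the usual penalties for forces above a prescribed level. Suppose that $J$ is 1-smooth, and let $X\in\mathcal O'$. Lemma 3.1(a) for the wall $(\emptyset,j)$, together with (3.4), gives
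$$\sum_is_{ij}\frac{\partial\psi_i}{\partial T_i}(X,T_i)=0\qquad\text{whenever } T_j=0\text{ and }T_i>0\text{ for }i\ne j.$$
By (N1), each $\partial\psi_i/\partial T_i$ is constant on $[0,\infty)$. Since $S$ is invertible, these constants are zero. By continuity, $\hat J$ is independent of the load for every $X\in\mathcal O$.

In particular, the work of the applied forces is not 1-smooth, because at equilibrium $R\cdot Q=-2E-\sum_ix^iT_i$.

With 17 nodes on the contact boundary, as in the computations of [10], we have $N=16$. A 1-smooth polynomial functional which is not a polynomial in the energy and the load then has degree at least 16, and this degree is attained. A 2-smooth one which is not blind has degree at least 29. These statements concern the discrete problem and smoothness for all loads. For one particular load, other functionals may be smooth on a set of designs on which no node changes its contact status.
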